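# On generic existence of exact states for nonlocal and local control problems with nonconvex energies

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks when the tolerance in a quasi-minimization constraint can be removed for an energy that is not quasiconvex, such as a double-well energy. The control is a body force, and "generic" is meant in the sense of Baire in $C(\overline\Omega)$, in $L^r(\Omega)$, or in a box. For energies depending on a nonlocal gradient of any order $s\in(0,1)$, we prove in every dimension that a generic control produces exactly one minimizer. This covers all scalar densities of $p$-growth with a natural upper bound on second derivatives, and a class of vectorial densities. For the classical gradient, we prove the same for every scalar $C^1$ density of $p$-growth in the plane. In dimensions $n\ge3$ the local statement is false: for an explicit double-well density there is a nonempty open set of forces in $L^2$ for which no minimizer exists. The obstruction is the non-integrability of the planes of lamination.

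## 1. Introduction

This paper concerns the constraint in optimal control problems of the form

$$
\begin{cases}\min\{\mathcal F(u,g)\ |\ (u,g)\in X\times Z_{\rm ad}\},\\[2pt] \mathcal W_g(u)-\inf_X\mathcal W_g\le\epsilon,\end{cases}
\qquad \mathcal W_g(u):=\int W(Du)\,dx-\int g\cdot u\,dx. \tag{1.1}
$$

Here $D$ is the nonlocal gradient $D^s_\delta$ of [4] or the classical gradient, $X$ is its energy space, and $Z_{\rm ad}$ is a class of body forces. For quasiconvex $W$, Cueto and Siktar [10] studied the exact constraint $\epsilon=0$, and Siktar [18] introduced the tolerance $\epsilon>0$. One motivation given in [18] is that a tolerance makes (1.1) meaningful for a double-well density, whose minimizing sequences form microstructure instead of converging to a minimizer [3].

We ask whether the tolerance is really needed for such densities, or whether an arbitrarily small change of the control restores an exact minimizer. There are three answers.

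1. **Nonlocal gradient (Theorem 3.6).** For every $s\in(0,1)$, $\delta>0$ and $n\geq 2$, a generic control has a unique exact state. For scalar states this requires only $p$-growth with $p\ge2$ and an upper bound on the second derivatives of $W$. For vector-valued states we also impose a condition on the envelope of $W$, which holds for the classical two-well energy.
2. **Classical gradient, $n=2$ (Theorem 4.3).** The same holds for every scalar density of $p$-growth, $1<p<\infty$, whose convex envelope is $C^1$. Nothing is assumed about the shape or the number of the wells.
3. **Classical gradient, $n\ge3$ (Theorem 4.8).** For a minimum of two explicit quadratic wells, and on every bounded Lipschitz domain, minimizers fail to exist for a nonempty open set of forces in $L^2$.

Attainment for nonconvex integrals has usually been studied for fixed data. Cellina [7] and Friesecke [14] characterized it for affine boundary values and no force, and [13] proves existence under structural conditions on the envelope and the lower-order term. The closest results to ours are two density theorems for a potential $g(u)$: Cellina and Mariconda [8] treat dimension one, and Celada and Perrotta [6] treat multiple integrals whose convex envelope $W^{**}$ is affine on each component of $\{W^{**}<W\}$. The latter hypothesis excludes a pair of strictly convex wells when $n\ge2$.

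The variational principles of Ekeland–Lebourg [12] and Stegall [19] give attainment for generic perturbations in the whole dual space $X^*$. Forces that are functions form a meager subset of $X^*$, so those principles do not apply to them, and the third result shows that their conclusion can fail there. To our knowledge, all three results are new.

The following heuristic explains the difference between the cases. A force of size $\eta$ and wavelength $a$ does work of order $\eta a$ on a laminate of the same wavelength. For the nonlocal gradient the work is $\eta a^s$. Inserting the laminate into a relaxed minimizer costs $O(a)$, so the force wins whenever $s<1$. The local problem is critical. In the plane the layers can follow the integral curves of a line field, which lowers the cost to $o(a)$. In higher dimensions they would have to follow a field of planes, which need not be integrable. The main difficulty in the proofs is that the gradient of a relaxed minimizer is only known to be measurable.

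We use several known ideas. Points of continuity are exploited as in Kirchheim's approach to differential inclusions [15], although here the Baire space consists of forces. We pass between nonlocal and classical gradients by the translation method of Cueto, Kreisbeck and Schönberger [9]. Our estimates on translates are related to the stress regularity of Carstensen and Müller [5], and the coloring step in Lemma 4.1 follows Assouad [2].

The paper is organized as follows. Section 2 fixes notation, assumptions and the problem. Section 3 gives a criterion for generic existence and verifies it for the nonlocal gradient. Section 4 treats the classical gradient and draws the consequences for (1.1). Section 5 lists what remains open.

## 2. Preliminaries

### 2.1. Notation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded Lipschitz domain, and let $p\in(1,\infty)$ have conjugate exponent $p'$. States take values in $\mathbb R^N$, and states and controls are extended by zero outside $\Omega$. We write $\langle g,u\rangle:=\int_\Omega g\cdot u$, and $|E|$ for Lebesgue measure. A property is **generic** if it holds on a dense $G_\delta$ set.

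**Assumption 2.1 (Kernel).** We fix $s\in(0,1)$ and $\delta>0$. The function $w_\delta(x)=\bar w_\delta(|x|)$ belongs to $C_c^\infty(B(0,\delta))$, is non-negative and radially non-increasing, and equals a positive constant near $0$.

For smooth $u$, the nonlocal gradient and its representation from [4] are

$$
D^s_\delta u(x):=c_{n,s}\int\frac{u(x)-u(y)}{|x-y|}\otimes\frac{x-y}{|x-y|}\,\frac{w_\delta(x-y)}{|x-y|^{n-1+s}}\,dy=\nabla(Q*u)(x),
$$

where $c_{n,s}>0$ is a normalizing constant and $Q(x):=c_{n,s}\int_{|x|}^\infty\bar w_\delta(t)\,t^{-n-s}\,dt$.

We treat two settings together, writing $Du:=\nabla(Q*u)$ in both.

- In the **nonlocal setting**, $X$ consists of the $u\in L^p(\Omega;\mathbb R^N)$ with $Q*u\in W^{1,p}(\mathbb R^n;\mathbb R^N)$, and $\Gamma:=(\Omega+B(0,\delta))\setminus\overline\Omega$ is the collar. This is the space $H_0^{s,p,\delta}$; our $\Omega$ plays the role of $\Omega_{-\delta}$ in [10, 18].
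- In the **local setting**, $Q$ is the Dirac mass, $X:=W_0^{1,p}(\Omega;\mathbb R^N)$ and $\Gamma:=\emptyset$.

### 2.2. Functional analytic framework

We use the following facts from [4, 9].

**Proposition 2.2 (Nonlocal calculus).** *The space $X$ with the norm $\|Du\|_{L^p}$ is a reflexive Banach space, compactly embedded in $L^p$. The kernel $Q$ is integrable and supported in $B(0,\delta)$, and $\widehat Q$ is smooth and strictly positive. The Fourier multiplier $\mathcal P$ with symbol $1/\widehat Q$ maps $W^{1,p}(\mathbb R^n)$ into $L^p(\mathbb R^n)$, and $Q*\mathcal Pz=z$.*

**Lemma 2.3 (Interior translation).** *In the nonlocal setting the following hold.*

*(a) If $T$ is a compactly supported distribution and $Q*T$ is smooth in $\Omega$, then $T$ is smooth in $\Omega$.*

*(b) Let $K\subset\Omega$ be compact. For each $z\in W^{1,p}$ supported in $K$ there is $\varphi\in X$ with $\|D\varphi-\nabla z\|_{L^\infty(\mathbb R^n)}\le C_K\|z\|_{L^1}$.*

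*Proof.* For a suitable $c>0$, the function $Q-c|x|^{1-n-s}$ is smooth on $\mathbb R^n$ and homogeneous outside a ball. Hence $\widehat Q(\xi)-c'|\xi|^{s-1}$ decays rapidly with all its derivatives as $|\xi|\to\infty$, for some $c'>0$. Thus $1/\widehat Q$ is a symbol of order $1-s$, and the kernel of $\mathcal P$ is smooth and rapidly decreasing away from the origin. Since $T=\mathcal P(Q*T)$, this gives (a).

For (b), take $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $K$ and put $\varphi:=\zeta\mathcal Pz$. Then $Q*\varphi=z-Q*((1-\zeta)\mathcal Pz)$, and $\|(1-\zeta)\mathcal Pz\|_{C^1}\le C_K\|z\|_{L^1}$. ∎

### 2.3. Energies and their envelopes

**Assumption 2.4 (Energy density).** We consider the following conditions on $W:\mathbb R^{N\times n}\to\mathbb R$.

- **(W1)** $W$ is continuous and $c|P|^p-C\le W(P)\le C(1+|P|^p)$ for some $c,C>0$.
- **(W2)** There is $f\le W$ satisfying (W1), of the form $f=f_0+q$. Here $f_0$ is convex, and $q$ is a quadratic form that is non-negative on rank-one matrices, with $q=0$ if $p<2$. Each point of the open set $\mathcal N:=\{f<W\}$ has a neighborhood $U$ and a number $r>0$ such that, for every $P\in U$, $f$ is affine on a segment $[P-b,P+b]$ with $\operatorname{rank}b=1$ and $|b|=r$.
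- **(W3)** $p\ge2$, and for both $F=W$ and $F=f$ there is a Borel map $F'$ with $|F'(P)|\le L(1+|P|)^{p-1}$ and

$$
F(P+B)\le F(P)+F'(P):B+L(1+|P|+|B|)^{p-2}|B|^2\quad\text{for all }P,B. \tag{2.1}
$$

In (W2) the admissible pairs $(P,b)$ form a relatively closed set, so $b=b(P)$ may be chosen Borel. A convex function touched from above at each point by a differentiable function is $C^1$, so (W2) and (W3) imply $f\in C^1$. The condition on $W$ in (W3) holds for any minimum of finitely many $C^2$ functions with Hessians of order $(1+|P|)^{p-2}$.

For scalar states the conditions on $f$ are automatic. This is standard (compare [16]).

**Lemma 2.5 (Scalar densities).** *Let $N=1$ and assume (W1). Then (W2) holds with $f=W^{**}$ and $q=0$. If $W$ is differentiable, then $f\in C^1$. If $W$ satisfies its condition in (W3), then so does $f$.*

*Proof.* By Carathéodory's theorem and superlinear growth, each $P$ is a convex combination $\sum t_iP_i$ of at most $n+1$ points, with $t_i>0$ and $f(P)=\sum t_iW(P_i)$. Then $f$ is affine on their convex hull and $P_i\notin\mathcal N$. If $t_0$ is the largest weight, the hull contains $P\pm t_0(P_0-P)$, and

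$$t_0|P_0-P|\ge\operatorname{dist}(P,\mathcal N^c)/(n+1).$$

This proves (W2). The other claims follow from $f(P+B)\le\sum t_iW(P_i+B)$, the bound $\sum t_i|P_i|^p\le C(1+|P|^p)$, and Jensen's inequality. ∎

When $N=1$ we always take $f=W^{**}$.

**Example 2.6 (Two wells).** Let $N$ be arbitrary and

$$W(P):=\min_{i=1,2}\{\tfrac12\mathbb C(P-B_i):(P-B_i)+c_i\},$$

with $\mathbb C$ symmetric and positive definite and $B_1\neq B_2$. Up to an affine function, $W=\frac12\mathbb CP:P-|l(P)-d|$ with $l\ne0$ linear and $d\in\mathbb R$. Following Kohn [17], let $k$ be the maximum of $l(b)^2/(\mathbb Cb:b)$ over rank-one $b$, attained at $b_*$. Put $q(P):=\frac12\mathbb CP:P-l(P)^2/(2k)$. Then, up to a common affine function, we have $W$ and define $f$ by

$$
W=q+\frac{(|l-d|-k)^2}{2k},\qquad f:=q+\frac{(|l-d|-k)_+^2}{2k}.
$$

Since $q(b_*)=0$, $f$ is affine along $b_*$ in $\mathcal N=\{|l-d|<k\}$. Hence (W1)–(W3) hold, whether or not the wells are rank-one connected.

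### 2.4. Controls and problem formulation

**Assumption 2.7 (Controls).** The set $Z_{\rm ad}$ is one of the following complete metric spaces:

- $C(\overline\Omega;\mathbb R^N)$;
- $L^r(\Omega;\mathbb R^N)$ with $p'\le r<\infty$;
- a box $\{g\ |\ \mathfrak a\preceq g\preceq\mathfrak b\text{ a.e.}\}$ with the $L^{p'}$ metric, where $\mathfrak a_i<\mathfrak b_i$ are continuous on $\overline\Omega$.

Let $Z_0$ be the set of controls in $C^\infty(\overline\Omega;\mathbb R^N)$, required in the case of a box to lie strictly between the bounds on $\overline\Omega$. It is dense in $Z_{\rm ad}$ and stable under smooth perturbations of small uniform norm.

The energy and its relaxed counterpart are

$$
\mathcal W_g(u):=\int_{\Omega\cup\Gamma}W(Du)-\langle g,u\rangle,\qquad
\mathcal R_g(u):=\int_\Omega f(Du)+\int_\Gamma W(Du)-\langle g,u\rangle .
$$

As in [9], the density is not relaxed in the collar. Note that $\mathcal R_g\le\mathcal W_g$. We write $M(g):=\operatorname{argmin}_X\mathcal R_g$. The admissible set of (1.1) is

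$$
\mathbb T_\epsilon:=\{(u,g)\in X\times Z_{\rm ad}\ |\ \mathcal W_g(u)\le\inf\nolimits_X\mathcal W_g+\epsilon\}.
$$

**Definition 2.8 (Well-posed control).** A control $g$ is **well posed** if $\mathcal W_g$ has exactly one minimizer $u_g$, and $u_j\rightharpoonup u_g$ in $X$ whenever $(u_j,g)\in\mathbb T_{\epsilon_j}$ and $\epsilon_j\to0$.

**Lemma 2.9 (Relaxed states).** *Assume (W1) and (W2). Then $\mathcal R_g$ is coercive and sequentially weakly lower semicontinuous, so $M(g)\ne\emptyset$. If $g_j\to g$ in $L^{p'}$ and $u_j\in M(g_j)$, then a subsequence of $u_j$ converges weakly to an element of $M(g)$.*

*Proof.* By Plancherel's theorem, $\int q(\nabla z)\ge0$ for compactly supported $z$. Thus $f$ is quasiconvex, and the integral over $\Omega$ is lower semicontinuous by [1], applied to $Q*u$. For $x\in\Gamma$ we have $Du(x)=\int_\Omega u(y)\otimes\nabla Q(x-y)\,dy$, which is weakly continuous in $u$. Fatou's lemma therefore handles the collar. Coercivity follows from the growth bounds and Proposition 2.2. For the last claim, pass to the limit in $\mathcal R_{g_j}(u_j)\le\mathcal R_{g_j}(v)$. ∎

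## 3. Existence theory

We assume (W1) and (W2) throughout this section. Our aim is to show that, for generic $g$, the gradient of the relaxed state avoids $\mathcal N$.

### 3.1. A category argument

Given $g$ and $u\in M(g)$, write $\mathcal E(\varphi):=\mathcal R_g(u+\varphi)-\mathcal R_g(u)\ge0$.

**Definition 3.1 (Flexible set).** An open set $U\subset\mathbb R^{N\times n}$ is **flexible** if there is $\kappa>0$ with the following property. Let $g\in C^\infty(\overline\Omega;\mathbb R^N)$ and $u\in M(g)$, and suppose $E:=\{x\in\Omega\ |\ Du(x)\in U\}$ has positive measure. Then for each $\eta>0$ there are $\gamma>0$, $\varphi\in X$ and $\Psi\in C_c^\infty(\Omega;\mathbb R^{N\times n})$ with $|\Psi|\le1$ such that

$$
\gamma\|Q*\operatorname{div}\Psi\|_{L^\infty}\le\eta,\qquad \int\Psi:D\varphi-\frac{\mathcal E(\varphi)}\gamma\ge\kappa|E|. \tag{3.1}
$$

**Lemma 3.2 (Criterion for generic existence).** *If every point of $\mathcal N$ has a flexible neighborhood, then there is a dense $G_\delta$ set $\mathcal G\subset Z_{\rm ad}$ of well-posed controls. For $g\in\mathcal G$ we have $M(g)=\{u_g\}$ and $Du_g\notin\mathcal N$ a.e. in $\Omega$.*

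*Proof.* **Step 1: uniqueness and continuity.** Let $\{\psi_i\}\subset C_c^\infty(\Omega;\mathbb R^N)$ be countable and dense in $L^{p'}$. By Lemma 2.9, the set of $g\in Z_{\rm ad}$ such that $\langle\psi_i,u-u'\rangle\ge1/k$ for some $u,u'\in M(g)$ is closed.

This set has empty interior. Indeed, for $g\in Z_0$ the function $t\mapsto\min\mathcal R_{g+t\psi_i}$ is concave, and $-\langle\psi_i,u\rangle$ is a supergradient at $t$ for each $u\in M(g+t\psi_i)$. The supergradient is unique for a.e. $t$.

Hence $M(g)=\{u_g\}$ on a dense $G_\delta$ set $\mathcal G_0$, and $g\mapsto u_g$ is weakly continuous there. The function $g\mapsto\|Du_g\|_{L^p}$ is lower semicontinuous on the Baire space $\mathcal G_0$, so it is continuous at each point of a dense $G_\delta$ subset $\mathcal G$. By uniform convexity, the map $\mathcal G_0\ni g\mapsto Du_g\in L^p$ is strongly continuous at these points.

**Step 2: flexible sets are avoided.** Let $g_0\in\mathcal G$, let $U$ be flexible, and suppose $E_0:=\{x\in\Omega\ |\ Du_{g_0}(x)\in U\}$ has positive measure. Since $U$ is open, there is $\theta\in(0,\kappa|E_0|/4)$ such that

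$$
\|Du-Du_{g_0}\|_{L^1(\Omega)}\le\theta \tag{3.2}
$$

implies $|\{x\in\Omega\ |\ Du\in U\}|\ge|E_0|/2$. Choose an open neighborhood $O$ of $g_0$ such that $u_g$ satisfies (3.2) for all $g\in O\cap\mathcal G_0$. By density of $\mathcal G_0$ and Lemma 2.9, every $g\in O$ has some $u\in M(g)$ satisfying (3.2).

Take such a pair with $g\in O\cap Z_0$. Apply Definition 3.1 with $\eta$ so small that $g':=g-\gamma\,Q*\operatorname{div}\Psi$, restricted to $\Omega$, lies in $O$. Let $u'\in M(g')$ satisfy (3.2). Since $Q$ is even,

$$\mathcal R_{g'}(v)=\mathcal R_g(v)-\gamma\int\Psi:Dv\quad\text{for all }v\in X.$$

The inequalities $\mathcal R_{g'}(u')\le\mathcal R_{g'}(u+\varphi)$ and $\mathcal R_g(u')\ge\mathcal R_g(u)$ now give

$$
2\theta\ge\int\Psi:(Du'-Du)\ge\int\Psi:D\varphi-\frac{\mathcal E(\varphi)}\gamma\ge\frac{\kappa|E_0|}2,
$$

which is a contradiction.

**Step 3: conclusion.** Countably many flexible sets cover $\mathcal N$. So for $g\in\mathcal G$ we have $Du_g\notin\mathcal N$ a.e. in $\Omega$, and $\mathcal W_g(u_g)=\min\mathcal R_g\le\inf\mathcal W_g$. Every minimizing sequence for $\mathcal W_g$ is therefore minimizing for $\mathcal R_g$, and converges weakly to its unique minimizer $u_g$. ∎

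### 3.2. The cost of a translation

In this subsection we assume (W3) in the nonlocal setting, and $f\in C^1$ in the local setting. In both cases $|f'(P)|\le C(1+|P|)^{p-1}$. Fix a smooth $g$ and $u\in M(g)$, and put $v:=Q*u$ and $A:=Du=\nabla v$. For $x\in\Omega$ define the non-negative convex function

$$
\beta_x(P):=f_0(P)-f_0(A(x))-f_0'(A(x)):(P-A(x)).
$$

Suppose $f$ is affine on a rank-one segment $[P-b,P+b]$. Both $f_0$ and $q$ are convex on it, so both are affine. A non-negative affine function on a segment is at most twice its value at the midpoint. Therefore

$$
q(b)=0,\qquad \beta_x(P+tb)\le2\beta_x(P)\quad\text{for }|t|\le1. \tag{3.3}
$$

**Lemma 3.3 (Equilibrium).** *The distribution $G:=-\operatorname{div}f'(A)$ is smooth in $\Omega$, and for every $\varphi\in X$*

$$
\mathcal E(\varphi)\le\int_\Omega\big[\beta_x(A+D\varphi)+q(D\varphi)\big]+L\int_\Gamma(1+|A|+|D\varphi|)^{p-2}|D\varphi|^2. \tag{3.4}
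$$

*Proof.* In the local setting the Euler–Lagrange equation gives $G=g$ and equality in (3.4), with no collar term.

In the nonlocal setting let $\sigma$ equal $f'(A)$ in $\Omega$, $W'(A)$ in $\Gamma$, and $0$ elsewhere. By (2.1), inequality (3.4) holds with $\int\sigma:D\varphi-\langle g,\varphi\rangle$ added on the right. When $\varphi$ is replaced by $t\varphi$, the other terms on the right are $O(t^2)$. Since $\mathcal E\ge0$, the added term vanishes. Thus $-Q*\operatorname{div}\sigma=g$ in $\Omega$, and Lemma 2.3(a) applies. ∎

**Lemma 3.4 (Translation estimate).** *Let $\zeta\in C_c^\infty(\Omega)$, and put $v_h:=v\circ(\mathrm{id}+\zeta h)^{-1}$ for small $h\in\mathbb R^n$. Then*

$$
\int_\Omega\beta_x(\nabla v_h)\,dx+\int_\Omega q(\nabla v_h-A)\,dx=o(|h|). \tag{3.5}
$$

*Both terms are non-negative. Under (W3) their sum is $O(|h|^2)$.*

*Proof.* Take an open set $\Omega'\Subset\Omega$ containing $\operatorname{supp}\zeta$. By the definition of $G$, the left side of (3.5) equals $I(h)-I(0)$, where $I(h):=\int_{\Omega'}f(\nabla v_h)-G\cdot v_h$. The second term in (3.5) is non-negative because $v_h-v$ has compact support. So $I$ has a minimum at $0$. Changing variables gives

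$$
I(h)=\int_{\Omega'}\Big[f\big(A(\mathrm{Id}+h\otimes\nabla\zeta)^{-1}\big)-G(x+\zeta h)\cdot v\Big](1+h\cdot\nabla\zeta)\,dx .
$$

By dominated convergence $I$ is $C^1$, so $\nabla I(0)=0$ and (3.5) follows. Under (W3), inserting (2.1) in this formula gives $I(h)\le I(0)+\nabla I(0)\cdot h+C|h|^2$. ∎

If $\zeta=1$ near a compact set $K$, then $\nabla v_h(x)=A(x-h)$ near $K$ for small $h$.

### 3.3. The nonlocal problem

An average of rank-one matrices need not have rank one. The next lemma produces a signed average that does.

**Lemma 3.5 (Selecting a direction).** *Let $b$ be a bounded measurable map from a probability space into $\mathbb R^d$. Then there are a point $y_0$ and a measurable function $t$ with $|t|\le d$ such that $b(y_0)=\int t\,b$.*

*Proof.* The set $S:=\{\int t\,b\ |\ |t|\le1\}$ is compact, convex and symmetric, with support function $\xi\mapsto\int|\xi\cdot b|$. It is the unit ball of a norm $\|\cdot\|$ on its span, and $b$ lies in this span almost everywhere. Take an Auerbach basis $\{z_i\}$ with dual basis $\{\xi_i\}$, so that $\|z_i\|=1$ and $\max_{z\in S}\xi_i\cdot z=1$. Then $\int\|b\|\le\sum_i\int|\xi_i\cdot b|\le d$. Hence $\|b(y_0)\|\le d$ for some $y_0$. ∎

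**Theorem 3.6 (Generic existence for the nonlocal problem).** *Let $s\in(0,1)$ and $\delta>0$, and let $W$ satisfy (W1)–(W3). Then in the nonlocal setting a generic $g\in Z_{\rm ad}$ is well posed. In particular, $\mathcal W_g$ has exactly one minimizer.*

*Proof.* By Lemma 3.2 it suffices to show that each open set $U$ as in (W2) is flexible. Let $g,u,E$ be as in Definition 3.1. Choose a compact $K\subset E$ with $|K|>|E|/2$, and $\zeta\in C_c^\infty(\Omega)$ equal to $1$ near $K$. Constants $C$ may depend on these data, but not on the small parameter $\ell$ below.

**Step 1: averaging.** Divide $\mathbb R^n$ into cubes of side $\ell$. Let $\{C_j\}$ be those with $|C_j\cap K|\ge|C_j|/2$. By Lebesgue's density theorem, $\sum|C_j|\ge|E|/2$ for small $\ell$. Put

$$
\tilde v:=(2\ell)^{-n}\int_{[-\ell,\ell]^n}v_h\,dh,\qquad e(x):=(2\ell)^{-n}\int_{[-\ell,\ell]^n}\beta_x(\nabla v_h(x))\,dh .
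$$

The form $z\mapsto\int q(\nabla z)$ is non-negative, and hence convex, on compactly supported functions. So Lemma 3.4 gives

$$
\int_\Omega e+\int q(\nabla\tilde v-A)\le C\ell^2. \tag{3.6}
$$

Apply Lemma 3.5 to $y\mapsto b(A(y))$ on $C_j\cap K$. We obtain a rank-one matrix $b_j=r\,\xi_j\otimes\nu_j$, with unit vectors $\xi_j$ and $\nu_j$, which is the mean of $t(y)b(A(y))$ over $C_j\cap K$ for some $|t|\le Nn$.

Set $c_0:=(2^{n+1}Nn)^{-1}$. For $x\in C_j$, the matrix $\nabla\tilde v(x)$ is the mean of $A$ over the cube $x+[-\ell,\ell]^n$, which contains $C_j$. Hence, for $|\theta|\le c_0$, the matrix $\nabla\tilde v(x)+\theta b_j$ is the mean over that cube of $A(y)+t'(y)b(A(y))$, where $|t'|\le1$ and $t'=0$ outside $C_j\cap K$. By Jensen's inequality and (3.3),

$$
\beta_x(\nabla\tilde v(x)+\theta b_j)\le2e(x)\qquad\text{for }x\in C_j,\ |\theta|\le c_0. \tag{3.7}
$$

Outside the cubes, Jensen's inequality gives $\beta_x(\nabla\tilde v(x))\le e(x)$.

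**Step 2: the laminate.** Let $a:=\ell^2$. Take $\chi_j\in C_c^\infty(C_j;[0,1])$ equal to $1$ on the concentric cube of side $\ell/2$, with $|\nabla\chi_j|\le C/\ell$. Define

$$
\omega:=c_0ra\sum_j\chi_j\sin\Big(\frac{\nu_j\cdot x}a\Big)\xi_j,\qquad
\Psi:=\sum_j\chi_j\cos\Big(\frac{\nu_j\cdot x}a\Big)\xi_j\otimes\nu_j .
$$

Then $\nabla\omega=c_0r\Psi+R_1$ with $|R_1|\le C\ell$. The non-negative form $\nu\mapsto q(\xi_j\otimes\nu)$ has $\nu_j$ in its kernel by (3.3), so $q(\nabla\omega)=q(R_1)$.

The function $z:=\tilde v-v+\omega$ is supported in $\operatorname{supp}\zeta$ and satisfies $\|z\|_{L^1}\le C\ell$. By Lemma 2.3(b) there is $\varphi\in X$ with $2D\varphi=\nabla z+R_2$ and $|R_2|\le C\ell$. Thus

$$
A+D\varphi=\tfrac12(\nabla\tilde v+c_0r\Psi)+\tfrac12(A+R_1+R_2).
$$

Convexity, (3.6), (3.7) and (2.1) give $\int_\Omega\beta_x(A+D\varphi)\le C\ell^2$. Each of $\nabla\tilde v-A$, $\nabla\omega$ and $R_2$ is the gradient of a compactly supported function, so

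$$
\int_{\mathbb R^n}q(2D\varphi)\le3\int_{\mathbb R^n}\big[q(\nabla\tilde v-A)+q(\nabla\omega)+q(R_2)\big]\le C\ell^2 .
$$

Finally, $|D\varphi|\le C\ell$ in $\Gamma$. We conclude from (3.4) that $\mathcal E(\varphi)\le C\ell^2=Ca$.

**Step 3: the force.** As $\ell\to0$ we have $\nabla\tilde v\to A$ in $L^1$ near $K$, and $a/\ell\to0$. Hence

$$
\int\Psi:D\varphi=\frac{c_0r}2\int|\Psi|^2+o(1)\ge\frac{c_0r}{12\cdot2^n}|E|+o(1).
$$

Since $|\Psi|\le1$, $|\nabla\Psi|\le C/a$ and $|\nabla Q(y)|\le C|y|^{-n-s}$,

$$
|Q*\operatorname{div}\Psi(x)|=\Big|\int(\Psi(x-y)-\Psi(x))\nabla Q(y)\,dy\Big|\le C\int\frac{\min\{1,|y|/a\}}{|y|^{n+s}}\,dy\le Ca^{-s}.
$$

Choose $\gamma:=a^{(1+s)/2}$. Because $s<1$, both $\gamma a^{-s}$ and $a/\gamma$ tend to $0$. So (3.1) holds for small $\ell$ with $\kappa:=c_0r/(13\cdot2^n)$, which does not depend on $g$ or $u$. ∎

## 4. Analysis of the local problem

When $s=1$, no choice of $\gamma$ closes the last step. We now show that the outcome depends on the dimension. In Subsections 4.1 and 4.2 we work in the local setting with $N=1$.

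### 4.1. Existence when $n=2$

We replace flat laminates by oscillations that follow the integral curves of a line field $(m,1)$. These curves may converge or separate, so the layers must be allowed to begin and end. The next lemma does this with an error proportional to the local rate of separation.

**Lemma 4.1 (Oscillation along a line field).** *There are absolute constants $c_*,C_*>0$ with the following property. Let $m\in C^1(\mathbb R^2)$ and $\tau\in C(\mathbb R^2)$ satisfy $0<\inf\tau\le\sup\tau<\infty$ and*

$$
|m|\le1,\qquad|\partial_1m|\le2\tau,\qquad\tau(x')\le2e^{4|x-x'|}\tau(x)\quad\text{for all }x,x'.
$$

*Then for each compact $K$ there is a Lipschitz function $\omega:\mathbb R^2\to[0,1]$ with*

$$
|\partial_1\omega|\le1,\qquad|\partial_2\omega+m\,\partial_1\omega|\le C_*\tau\quad\text{a.e.},
$$

*such that $\{x\in K\ |\ \omega(x)\ge\frac12,\ \omega(x+2e_1)=0\}$ has measure at least $c_*|K|$.*

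*Proof.* Write $x=(y,t)$, and set $C_0:=2e^{52}$ and $\Lambda_0:=26C_0$. For $z=(y_0,t_0)$ let $Y_z$ solve $Y'=m(Y,t)$ with $Y(t_0)=y_0$. Define the *clock* $T_z$ of this curve, and associated coordinates, by

$$
T_z(t):=\Lambda_0\int_{t_0}^t\tau(Y_z(t'),t')\,dt',\qquad\Phi_z(y,t):=(y-Y_z(t),T_z(t)),\qquad d_z:=|\Phi_z|_\infty .
$$

We will use the following observation.

$(*)$ *Let $Y,\tilde Y$ be integral curves with $|Y-\tilde Y|\le9$ at some time in an interval $I$. Suppose the clock of $Y$ advances by $\ell\le3$ on $I$. Then $Y-\tilde Y$ varies by at most $\ell$ on $I$, and the clock of $\tilde Y$ advances by at most $C_0\ell$.*

Indeed, as long as $|Y-\tilde Y|\le13$, we have $\tau\le C_0\tau(Y,t)$ on the horizontal segment between the curves. Hence $|(Y-\tilde Y)'|\le26C_0\tau(Y,t)$, which is the rate of the clock of $Y$. So the distance never exceeds $12$, and $(*)$ follows.

Choose points $z_j=(y_j,t_j)\in K$ successively, with $d_{z_j}(z_k)\ge\frac12$ for $j<k$, for as long as possible. The process stops, because $d_z(x)\le(2+\Lambda_0\sup\tau)|x-z|$. Write $Y_j,\Phi_j,d_j$ for the objects attached to $z_j$. The sets $\{d_j<\frac12\}$ cover $K$.

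Call $i\neq j$ *adjacent* if $\{d_i\le3\}$ meets $\{d_j\le3\}$. We claim that each $i$ is adjacent to at most $N_0$ indices, with $N_0$ absolute. If $j$ is adjacent to $i$, there is a time at which $|Y_i-Y_j|\le6$ and both clocks lie in $[-3,3]$. Applying $(*)$ with $Y=Y_j$ between that time and $t_j$ gives

$$
\Phi_i(z_j)\in[-9,9]\times[-3-3C_0,\,3+3C_0]. \tag{4.1}
$$

Suppose $j<k$ are both adjacent to $i$ and $|\Phi_i(z_j)-\Phi_i(z_k)|_\infty\le\eta_0:=1/(4C_0)$. Apply $(*)$ with $Y=Y_i$ and $\tilde Y=Y_j$ between $t_j$ and $t_k$. We find $|y_k-Y_j(t_k)|\le2\eta_0$, and the clock of $Y_j$ advances by at most $\frac14$. Thus $d_j(z_k)<\frac12$, contrary to the choice of $z_k$. So the points in (4.1) are $\eta_0$-separated, which proves the claim.

Color the indices with $N_0+1$ colors so that adjacent indices have different colors. For some color class $J$, the sets $\{d_j<\frac12\}$ with $j\in J$ cover a part of $K$ of measure at least $|K|/(N_0+1)$. Put

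$$\omega:=\sum_{j\in J}(1-d_j)_+ .$$

The summands have disjoint supports. If $j\in J$ and $d_j(x)<\frac12$, then $\omega(x)\ge\frac12$ and $1<d_j(x+2e_1)<3$, so $\omega(x+2e_1)=0$. Almost everywhere on $\{d_j<1\}$ we have $|\partial_1\omega|\le1$ and

$$
|\partial_2\omega+m\,\partial_1\omega|\le\max\{|m(y,t)-m(Y_j,t)|,\ \Lambda_0\tau(Y_j,t)\}\le\Lambda_0C_0\,\tau(y,t).\qquad∎
$$

The line field will be built from two sources: the segments on which $f$ is affine, and the oscillations already present in the relaxed state. The next lemma shows that at least one of them is available.

**Lemma 4.2 (Available directions).** *Let $n=2$ and $f=W^{**}\in C^1$. Let $A_0\in\mathcal N$, and suppose $f$ is not affine on any neighborhood of $A_0$. After a rotation of coordinates, there are $r_0\in(0,1)$ and a Borel map $V:\mathbb R^2\times\mathbb R^2\to\mathbb R^2$ of at most linear growth such that:*

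*(a) $V_1\ge|V_2|$ everywhere, and $V_1(P,P')>0$ when $|P-A_0|<r_0$;*

*(b) for every function $\beta_x$ as in Subsection 3.2 and $|t|\le\frac12$,*

$$\beta_x\Big(\frac{P+P'}2+tV(P,P')\Big)\le\beta_x(P)+\beta_x(P');$$

*(c) if a probability measure $\nu$ with barycenter $\bar\nu$ satisfies $|\bar\nu-A_0|\le r_0$ and $\int f\,d\nu-f(\bar\nu)\le r_0$, then $\iint V_1\,d\nu\,d\nu\ge r_0$.*

*Proof.* If $f$ were affine on two non-parallel segments centered at $A_0$, it would agree with its tangent plane near $A_0$. So all such segments are parallel, say to $e_1$. As $P\to A_0$, the segments from (W2) can accumulate only on horizontal ones. After shortening them, we obtain an open ball $U_1$ centered at $A_0$, a number $r_1>0$, and a Borel map $b$ on $U_1$ with $b_1=r_1\ge|b_2|$, such that $f$ is affine on $[P-b(P),P+b(P)]$. Define

$$
V(P,P'):=\begin{cases}b(P)&\text{if }P\in U_1,\\ \operatorname{sgn}(P_1'-P_1)\,(P'-P)&\text{if }P\notin U_1\text{ and }|P_2'-P_2|<|P_1'-P_1|,\\0&\text{otherwise.}\end{cases}
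$$

Then (a) holds for small $r_0$, and (b) follows from convexity and (3.3).

Suppose (c) fails for a sequence $r_0\to0$, with measures $\nu_k$. Their $p$-th moments are bounded. So a subsequence converges narrowly to a measure $\nu$ with barycenter $A_0$ and $\int f\,d\nu\le f(A_0)$. Then $f$ agrees with its tangent plane at $A_0$ on the convex hull of $\operatorname{supp}\nu$, and $A_0$ lies in the relative interior of this hull. Hence $\operatorname{supp}\nu\subset A_0+\mathbb Re_1$.

If $\nu$ is a Dirac mass, then $\iint V_1\,d\nu_k\,d\nu_k\ge r_1\nu_k(U_1)\to r_1$. Otherwise we use

$$
V_1(P,P')\ge\min\{r_1,|P_1'-P_1|\}\,\mathbf 1_{\{|P_2'-P_2|<|P_1'-P_1|\}} .
$$

The right side is lower semicontinuous and has positive integral against $\nu\otimes\nu$. In both cases $\liminf\iint V_1\,d\nu_k\,d\nu_k>0$, a contradiction. ∎

**Theorem 4.3 (Generic existence in the plane).** *Let $n=2$, $N=1$ and $1<p<\infty$. Let $W$ satisfy (W1) and $W^{**}\in C^1$, as is the case when $W\in C^1$. Then a generic $g\in Z_{\rm ad}$ is well posed. In particular, $\int_\Omega W(\nabla u)-gu\,dx$ has exactly one minimizer in $W_0^{1,p}(\Omega)$.*

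*Proof.* Fix $A_0\in\mathcal N$. In **Case 1**, $f$ is affine on a ball $B(A_0,2r_0)$ with $r_0<1$. In **Case 2** it is not affine near $A_0$, and we take coordinates, $r_0$ and $V$ from Lemma 4.2. By Lemma 3.2 it suffices to show that $U:=B(A_0,r_0/2)$ is flexible.

Let $g,u,E$ be as in Definition 3.1, and $A=\nabla u$. Choose a compact $K\subset E$ with $|K|\ge|E|/2$, and $\zeta\in C_c^\infty(\Omega;[0,1])$ equal to $1$ near $K$.

**Step 1: mollification.** Let $\rho$ be the probability density proportional to $\exp(-\sqrt{1+|x|^2})$, so that $|\nabla\rho|\le\rho$. For small $a>0$ put $\rho_a:=a^{-2}\rho(\cdot/a)$ and

$$
\bar u:=\rho_a*u,\qquad\bar A:=\nabla\bar u,\qquad e(x):=\int\rho_a(x-y)\,\beta_x(A(y))\,dy .
$$

The function $h\mapsto\int\zeta(x)\beta_x(A(x-h))\,dx$ is bounded. It is $o(|h|)$ by Lemma 3.4, applied with a cut-off equal to $1$ near $\operatorname{supp}\zeta$. Dominated convergence gives

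$$
\int\zeta e=o(a). \tag{4.2}
$$

**Step 2: the line field.** In Case 1 put $m=\tau_0=0$. In Case 2, write $V=V(A(y),A(y'))$ and

$$
\theta(x):=\iint\rho_a(x-y)\rho_a(x-y')\,V_1\,dy\,dy' .
$$

This is positive because $|E|>0$. Let $\pi_x$ be the probability measure with density $\rho_a(x-y)\rho_a(x-y')V_1/\theta(x)$. With $\mu:=-V_2/V_1\in[-1,1]$, set

$$
m(x):=\int\mu\,d\pi_x,\qquad\tau_0(x):=\int|\mu-m(x)|\,d\pi_x .
$$

Differentiating the identity $\theta(x)\int(\mu-m(x))\,d\pi_x=0$ gives $a|\nabla m|\le2\tau_0$. Also $\pi_{x'}\le e^{4|x-x'|/a}\pi_x$ and $\tau_0(x')\le2\int|\mu-m(x)|\,d\pi_{x'}$. In both cases, therefore,

$$
|m|\le1,\qquad\tau_0\le2,\qquad a|\nabla m|\le2\tau_0,\qquad\tau_0(x')\le2e^{4|x-x'|/a}\tau_0(x). \tag{4.3}
$$

**Step 3: perturbations of small cost.** For a constant $C_1\ge2$ depending only on $W$ and $A_0$, consider the convex sets

$$
\mathcal C(x):=\{B\in\mathbb R^2\ |\ \beta_x(\bar A(x)+B)\le C_1e(x)\}.
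$$

They contain $0$ by Jensen's inequality. The functions $\rho_a\pm a\partial_i\rho_a$ are probability densities bounded by $2\rho_a$. Since $\bar A$ is a gradient, Jensen's inequality also gives

$$
\pm a\nabla\bar A_i(x)=\pm a\,\partial_i\bar A(x)\in\mathcal C(x),\qquad i=1,2. \tag{4.4}
$$

We claim that $C_1$ can be chosen so that

$$
\pm\tfrac{r_0}4(1,-m(x)),\ \ \pm\tfrac{r_0}4(0,\tau_0(x))\in\mathcal C(x)\qquad\text{whenever }|\bar A(x)-A_0|\le r_0. \tag{4.5}
$$

In Case 1 this follows from (3.3).

In Case 2, suppose first that $e(x)\le r_0$. Let $\nu$ be the law of $A(y)$ under $\rho_a(x-y)\,dy$. Then $e(x)=\int f\,d\nu-f(\bar A(x))+\beta_x(\bar A(x))$, so Lemma 4.2(c) gives $\theta(x)\ge r_0$. By Lemma 4.2(b) and Jensen's inequality,

$$
\frac{\theta(x)}2\int\alpha\,(1,-\mu)\,d\pi_x\in\mathcal C(x)\qquad\text{for every measurable }\alpha(y,y')\text{ with }|\alpha|\le1.
$$

The choice $\alpha=\pm1$ gives $\pm\frac\theta2(1,-m)$. The choice $\alpha=\pm\frac12\big(\operatorname{sgn}(\mu-m)-\int\operatorname{sgn}(\mu-m)\,d\pi_x\big)$ gives $\mp\frac\theta4(0,\tau_0)$. This proves (4.5) at $x$.

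Suppose instead that $e(x)>r_0$. For $|B|\le1$, the second difference of $\beta_x$ at $\bar A(x)$ in the direction $B$ equals that of $f$. It is therefore at most a constant $C$ depending only on $W$ and $A_0$. Since $\beta_x\ge0$, we get

$$\beta_x(\bar A(x)+B)\le2e(x)+C\le(2+C/r_0)\,e(x),$$

and (4.5) follows again.

**Step 4: the competitor.** By (4.3) we may apply Lemma 4.1 at scale $a$, with $\tau:=\tau_0+a$. We obtain $\omega:\mathbb R^2\to[0,1]$ such that

$$
a\nabla\omega=\vartheta_1\,(1,-m)+\vartheta_2\,(0,\tau_0+a),\qquad|\vartheta_1|\le1,\quad|\vartheta_2|\le C_* .
$$

We also obtain a set $K_a\subset K$ with $|K_a|\ge c_*|K|$, on which $\omega(x)\ge\frac12$ and $\omega(x+2ae_1)=0$.

Fix $\chi\in C_c^\infty(B(A_0,r_0);[0,1])$ equal to $1$ on $U$, and put

$$
\varphi:=\tfrac12\zeta\,\big(\bar u-u+c_1a\,\chi(\bar A)\,\omega\big).
$$

Then $2\nabla\varphi=\zeta(\bar A-A+B)+R$, where $\|R\|_{L^p}=O(a)$ and

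$$
B=c_1\Big[\chi(\bar A)\big(\vartheta_1(1,-m)+\vartheta_2(0,\tau_0)\big)+\omega\sum_{i=1}^2\partial_i\chi(\bar A)\,a\nabla\bar A_i\Big].
$$

By (4.4) and (4.5), $B(x)\in\mathcal C(x)$ for a choice of $c_1>0$ that depends only on $r_0$ and $\chi$. Now

$$A+\nabla\varphi=\tfrac12\big[(1-\zeta)A+\zeta(\bar A+B)\big]+\tfrac12(A+R).$$

So (3.4), convexity and (4.2) give

$$
\mathcal E(\varphi)\le\frac{C_1}2\int\zeta e+\frac12\|f'(A+R)-f'(A)\|_{L^{p'}}\|R\|_{L^p}=o(a). \tag{4.6}
$$

**Step 5: the force.** Let $\psi\in C_c^\infty(\Omega;[0,1])$ be supported near $K$, and put

$$\Psi(x):=-\frac{e_1}{2a}\int_0^{2a}\psi(x-te_1)\,dt.$$

Then $|\Psi|\le1$, $|\operatorname{div}\Psi|\le1/a$, and

$$
\int\Psi\cdot\nabla\varphi=\frac1{2a}\int\psi(x)\big(\varphi(x)-\varphi(x+2ae_1)\big)\,dx .
$$

The contribution of $\bar u-u$ to the right side is at most $\|\bar A-A\|_{L^1}=o(1)$ in absolute value. Also $\chi(\bar A)\to1$ in $L^1(K)$. For each $a$ we take $\psi$ close enough to $\mathbf 1_{K_a}$ in $L^1$, and obtain

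$$
\int\Psi\cdot\nabla\varphi\ge\frac{c_1}8|K_a|-o(1)\ge\frac{c_1c_*}{16}|E|-o(1).
$$

By (4.6) we can choose $\gamma=\gamma(a)>0$ with $\gamma/a\to0$ and $\mathcal E(\varphi)/\gamma\to0$. Then (3.1) holds for small $a$ with $\kappa:=c_1c_*/17$, which does not depend on $g$ or $u$. ∎

From here on we use the relaxation theorem [11, Chapter 9]: in the local scalar setting, $\inf\mathcal W_g=\min\mathcal R_g$. Consequently, every minimizer of $\mathcal W_g$ belongs to $M(g)$ and satisfies $\nabla u\notin\mathcal N$ a.e.

**Remark 4.4 (Differentiability is needed).** Let $W(P)=(|P_1|-1)^2+|P_2|+P_2^2$. We have $\int|u|\le\operatorname{diam}(\Omega)\int|\partial_2u|$, so $M(g)=\{0\}$ whenever $\|g\|_{L^\infty}<1/\operatorname{diam}(\Omega)$. Since $0\in\mathcal N$, none of these forces admits a minimizer.

### 4.2. Non-existence when $n\ge3$

Let $n\ge3$ and $p=2$. For $P\in\mathbb R^n$ and $\lambda\in[-1,1]$ define

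$$
\Phi(P,\lambda):=\frac12\Big[P_1^2+\frac{P_2^2}{1+\lambda/2}+(P_3-\lambda)^2+\sum_{i\ge4}P_i^2\Big],\qquad W(P):=\min_{\lambda=\pm1}\Phi(P,\lambda). \tag{4.7}
$$

This density has two quadratic wells, at $\pm e_3$, with different moduli. It satisfies (W1)–(W3). Let $\lambda(P)$ be the minimizer of the strictly convex function $\Phi(P,\cdot)$ on $[-1,1]$, and let $\sigma(P):=\partial_P\Phi(P,\lambda(P))$.

**Lemma 4.5 (The envelope).** *We have $f(P)=\Phi(P,\lambda(P))$, $f'=\sigma$, and $\mathcal N=\{|\lambda|<1\}\ni0$. The maps $\lambda$ and $\sigma$ are smooth on $\mathcal N$ and vanish at $0$. Moreover,*

$$
P=\sigma+\lambda\,\big(0,\tfrac12\sigma_2,1,0,\dots,0\big),\qquad(P-P')\cdot(\sigma(P)-\sigma(P'))\ge\tfrac12|\sigma(P)-\sigma(P')|^2. \tag{4.8}
$$

*Proof.* Put $H(\sigma):=\sigma_3+\sigma_2^2/4$. The first identity in (4.8) is immediate and reads $P=\sigma+\lambda\nabla H(\sigma)$.

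The function $\Phi$ is jointly convex, so $\min_\lambda\Phi(\cdot,\lambda)$ is convex and lies below $W^{**}$. Conversely, for fixed $\sigma$,

$$\Phi(\sigma+t\nabla H(\sigma),t)=\tfrac12|\sigma|^2+\tfrac t4\sigma_2^2$$

is affine in $t\in[-1,1]$ and dominates $W$ at $t=\pm1$. So $\min_\lambda\Phi(\cdot,\lambda)=W^{**}$. This convex function is touched from above at $P$ by $\Phi(\cdot,\lambda(P))$, whence $f'=\sigma$. Since $\partial_\lambda^2\Phi\ge1$, we have $f(P)=W(P)$ exactly when $|\lambda(P)|=1$, and the implicit function theorem gives smoothness on $\mathcal N$. Clearly $\lambda(0)=0$ and $\sigma(0)=0$.

Finally, $\partial_\lambda\Phi=-H(\sigma)$, so $\lambda=\operatorname{sgn}H(\sigma)$ whenever $H(\sigma)\ne0$. With primes denoting values at $P'$,

$$
(P-P')\cdot(\sigma-\sigma')=|\sigma-\sigma'|^2+(\lambda-\lambda')\big(H(\sigma)-H(\sigma')\big)+\tfrac14(\lambda+\lambda')(\sigma_2-\sigma_2')^2 .
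$$

The middle term is non-negative, which proves the inequality. ∎

In the next two lemmas $g_0\in C_c^\infty(\Omega)$, $g_j\to g_0$ in $L^2$, and $u_j\in M(g_j)$ for all $j\ge0$. For $\zeta\in C_c^\infty(\Omega;[0,1])$ we write

$$
\sigma^j:=\sigma(\nabla u_j),\qquad\lambda_j:=\lambda(\nabla u_j),\qquad S^j:=\zeta\sigma^j+u_j\nabla\zeta .
$$

**Lemma 4.6 (Compactness of the stress).** *For all $j\ge0$ we have $\partial_1\sigma^j\in L^2_{\rm loc}(\Omega)$ and $S^j\in H^{1/2}(\mathbb R^n;\mathbb R^n)$. Moreover, $\sigma^j\to\sigma^0$ in $L^2$ and $S^j\to S^0$ in $H^{1/2}$.*

*Proof.* The $u_j$ are bounded in $H_0^1$, and $-\operatorname{div}\sigma^j=g_j$. With $k_j:=g_j-g_0$, (4.8) gives

$$\tfrac12\|\sigma^j-\sigma^0\|_{L^2}^2\le\langle k_j,u_j-u_0\rangle\to0.$$

Since $\partial_1u_j=\sigma_1^j$, it follows that $u_j\to u_0$ in $L^2$. By interpolation, $u_j\nabla\zeta\to u_0\nabla\zeta$ in $H^{1/2}$.

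Write $\Delta_hF:=F(\cdot+h)-F$. For small $h$, test the equation with $\Delta_{-h}(\zeta^2\Delta_hu_j)$. Using (4.8) and Young's inequality we get, with $C$ independent of $j$ and $h$,

$$
\|\zeta\Delta_h\sigma^j\|_{L^2}^2\le C|h|^2+4\Big|\int\zeta^2\,\Delta_hg_j\,\Delta_hu_j\Big|. \tag{4.9}
$$

For $h=te_1$, the integral is at most

$$|t|\,\|g_j\|_{L^2}\|\partial_1(\zeta^2\Delta_hu_j)\|_{L^2}\le C|t|\big(\|\zeta\Delta_h\sigma_1^j\|_{L^2}+|t|\big).$$

Hence $\|\zeta\Delta_{te_1}\sigma^j\|_{L^2}\le C|t|$. As $\zeta$ is arbitrary, $\partial_1\sigma^j\in L^2_{\rm loc}$.

For general $h$, the contribution of $g_0$ to (4.9) is $O(|h|^2)$. Also $\zeta^2\Delta_hu_j-\Delta_h(\zeta^2u_j)$ has $H^1$ norm $O(|h|)$, so its pairing with $\Delta_hk_j$ is $O(|h|^2)$. Therefore

$$
\|\Delta_h(\zeta\sigma^j)\|_{L^2}^2\le C|h|^2+C\int|e^{2\pi ih\cdot\xi}-1|^2\,|\widehat{k_j}|\,|\widehat{\zeta^2u_j}|\,d\xi .
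$$

Since $\int|e^{2\pi ih\cdot\xi}-1|^2|h|^{-n-1}\,dh=C|\xi|$, we obtain for all small $R>0$

$$
\int_{|h|<R}\frac{\|\Delta_h(\zeta\sigma^j)\|_{L^2}^2}{|h|^{n+1}}\,dh\le CR+C\|k_j\|_{L^2}.
$$

This includes $j=0$, and shows that $\zeta\sigma^j\in H^{1/2}$. The range $|h|\ge R$ of the Gagliardo seminorm is controlled by the $L^2$ norm. So $\limsup_j[\zeta\sigma^j-\zeta\sigma^0]_{H^{1/2}}^2\le CR$, and we let $R\to0$. ∎

The quadratic form

$$
\mathcal H(S):=\langle S_2,\partial_3S_1\rangle-\langle S_3,\partial_2S_1\rangle+\langle S_3,\partial_1S_2\rangle,
$$

with the $H^{1/2}$–$H^{-1/2}$ pairing, is continuous on $H^{1/2}(\mathbb R^n;\mathbb R^n)$. When $n=3$ it is half the helicity $\int S\cdot\operatorname{curl}S$. In that case the normal to the layers is $b=(0,\sigma_2/2,1)$, and $b\cdot\operatorname{curl}b=\frac12\partial_1\sigma_2$ is the Frobenius obstruction to their integrability.

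**Lemma 4.7 (Helicity identity).** *For all $j\ge0$,*

$$
\frac14\int\zeta^2\lambda_j^2\,\partial_1\sigma_2^j\,dx=\mathcal H(S^j). \tag{4.10}
$$

*Proof.* Drop the index $j$, and put $z:=\zeta u$ and $Y:=\nabla z-S$. By (4.8), $Y_1=0$, $Y_3=\zeta\lambda$ and $Y_2=\frac12\sigma_2Y_3$. Let $d_t:=(\Delta_{te_1}-\Delta_{-te_1})/(2t)$. A change of variables gives

$$
\int Y_3\,d_tY_2=\frac14\int Y_3(x)\,Y_3(x+te_1)\,\frac{\sigma_2(x+te_1)-\sigma_2(x)}t\,dx .
$$

Since $Y_3$ is bounded with compact support in $\Omega$, and $\partial_1\sigma_2\in L^2_{\rm loc}$, this tends to the left side of (4.10) as $t\to0$.

On the other hand, $\int\partial_3z\,d_t\partial_2z=0$, because $\partial_2\partial_3d_t$ is skew-adjoint. Hence

$$
\int Y_3\,d_tY_2=\int S_2\,\partial_3d_tz-\int S_3\,\partial_2d_tz+\int S_3\,d_tS_2 .
$$

The function $d_tz$ is an average of translates of $\partial_1z=S_1$, so it converges to $S_1$ in $H^{1/2}$. Also $d_tS_2\to\partial_1S_2$ in $H^{-1/2}$. The right side therefore tends to $\mathcal H(S)$. ∎

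**Theorem 4.8 (Stable non-existence).** *Let $n\ge3$ and let $W$ be given by (4.7). Let $u_0\in C_c^\infty(\Omega)$ be nonzero, with $\nabla u_0\in\mathcal N$ everywhere; the latter holds whenever $\|\nabla u_0\|_{L^\infty}$ is small. Put $g_0:=-\operatorname{div}\sigma(\nabla u_0)\in C_c^\infty(\Omega)$. Then there is $\eta>0$ such that*

$$
\int_\Omega W(\nabla u)-gu\,dx\quad\text{has no minimizer in }H_0^1(\Omega)\quad\text{whenever }\|g-g_0\|_{L^2}<\eta .
$$

*Proof.* By convexity of $f$, $u_0\in M(g_0)$. Suppose that $g_j\to g_0$ in $L^2$ and that $u_j$ minimizes $\mathcal W_{g_j}$ for each $j\geq1$. Then $u_j\in M(g_j)$ and $\lambda_j^2=1$ a.e. By Lemmas 4.6 and 4.7,

$$
\int\zeta^2\,\partial_1\sigma_2^0=\lim_{j\to\infty}\int\zeta^2\,\partial_1\sigma_2^j=\lim_{j\to\infty}4\mathcal H(S^j)=4\mathcal H(S^0)=\int\zeta^2\lambda_0^2\,\partial_1\sigma_2^0 .
$$

Since $\zeta$ is arbitrary, the smooth function $(1-\lambda_0^2)\,\partial_1\sigma_2^0$ vanishes. As $|\lambda_0|<1$ and $\sigma^0$ has compact support, we get $\sigma_2^0=0$. Then $\partial_2u_0=0$ by (4.8), so $u_0=0$, a contradiction. ∎

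**Remark 4.9 (Smooth densities).** The ridge of $W$ plays no role. Write $\Phi_\pm:=\Phi(\cdot,\pm1)$. Take a smooth function $\theta$ with $\theta(t)=|t|$ for $|t|\ge\frac14$, and $|t|\le\theta(t)\le\frac14$ otherwise. Then

$$\widetilde W:=\tfrac12(\Phi_++\Phi_-)-\theta\big(\tfrac12(\Phi_+-\Phi_-)\big)$$

is smooth. Since $\frac12(\Phi_++\Phi_-)\ge f+\frac12$, it has the same envelope and the same set $\mathcal N$ as $W$. So Theorem 4.8 holds for $\widetilde W$.

### 4.3. Consequences for the control problems

Let $\mathcal G$ be the set from Lemma 3.2, in the setting of Theorem 3.6 or Theorem 4.3. For costs that depend on $Du$ we use a further condition.

- **(W4)** $N=1$, and no point outside $\mathcal N$ is interior to a segment on which $f$ is affine.

It holds for $(|P|^2-1)^2$ and for a minimum of two strictly convex wells. The next lemma is an instance of Visintin's principle [20].

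**Lemma 4.10 (Strong convergence).** *Assume (W4) and let $g\in\mathcal G$. Then every minimizing sequence for $\mathcal W_g$ converges to $u_g$ strongly in $X$.*

*Proof.* Such a sequence $u_j$ converges weakly to $u_g$ and minimizes $\mathcal R_g$. Both integrals in $\mathcal R_g$ are lower semicontinuous, so $\int_\Omega f(Du_j)\to\int_\Omega f(Du_g)$. For a.e. $x\in\Omega$, the Young measure of any subsequence of $Du_j$ is therefore carried by the convex set on which $f$ equals its tangent plane at $Du_g(x)$. By (W4), its barycenter $Du_g(x)$ is an extreme point of that set, so it is a Dirac mass. In $\Gamma$ the convergence is pointwise. Thus $Du_j\to Du_g$ in measure. Since $\int W(Du_j)\to\int W(Du_g)$, (W1) makes $|Du_j|^p$ equi-integrable, and the claim follows. ∎

Since the controller does not choose among quasi-minimizers, it is natural to evaluate a control by the worst of them.

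**Corollary 4.11 (Removing the tolerance).** *In the setting of Theorem 3.6 or 4.3, let $\mathcal F(u,g)=J(u)+\int_\Omega\Lambda|g|^{p'}$ with $\Lambda\in L^\infty(\Omega)$. Suppose that $J$ is sequentially weakly continuous on $X$, or that (W4) holds and $J$ is continuous in norm. Then*

$$
\lim_{\epsilon\to0^+}\ \inf_{g\in Z_{\rm ad}}\ \sup_{\{u\,|\,(u,g)\in\mathbb T_\epsilon\}}\mathcal F(u,g)=\inf_{g\in\mathcal G}\mathcal F(u_g,g).
$$

*Proof.* For $g\in\mathcal G$ the supremum tends to $\mathcal F(u_g,g)$, by Definition 2.8 or Lemma 4.10. This gives "$\le$".

Conversely, fix $g\in Z_{\rm ad}$ and $\epsilon>0$, and take $g_k\in\mathcal G$ with $g_k\to g$. The states $u_{g_k}$ are bounded, so they form a minimizing sequence for $\mathcal W_g$. Hence $(u_{g_k},g)\in\mathbb T_\epsilon$ for large $k$. Since $\mathcal F(u_{g_k},g)-\mathcal F(u_{g_k},g_k)\to0$, this gives "$\ge$". ∎

Under (W4) this includes $J(u)=\int F(x,u,Du)$ for every Carathéodory integrand $F$ of $p$-growth, with no convexity assumption.

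**Corollary 4.12 (Exact states can be lost in the local limit).** *Let $n\ge3$ and let $W$ be given by (4.7). There is a box $Z_{\rm ad}$ in which, for every $s\in(0,1)$ and $\delta>0$, a generic control is well posed for the nonlocal problem, while the local admissible set $\mathbb T_0$ is empty.*

*Proof.* Take a sufficiently thin box around the force $g_0$ of Theorem 4.8, and apply Theorem 3.6. ∎

## 5. Concluding remarks

For the densities considered here, a generic force removes microstructure from the nonlocal problem in every dimension and from the local scalar problem in the plane. For the local problem with $n\ge3$, microstructure can survive every small change of the force. In that case a tolerance as in [18], or some other relaxation, cannot be avoided.

Three questions are not settled by our arguments. First, the vectorial part of Theorem 3.6 needs the decomposition in (W2), and Theorem 4.3 is scalar. We do not know what happens for general quasiconvex envelopes, such as those of frame-indifferent multi-well energies. Second, we have not treated densities that depend on $x$ or $u$. Third, our genericity is topological, and it would be interesting to know for which random forces a minimizer exists almost surely.
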